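# The Communication Cost of Covariance Selection on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance selection estimates a sparse $d\times d$ precision matrix from Gaussian samples. When the samples are spread over a network, decentralized solvers send order $d^2$ numbers over every link at every iteration. We determine how much of this traffic is necessary, for every connected network and every allocation of samples. The answer is a rent-or-buy tree, in which a link serving $w$ samples carries about $d\min\{w,d\}$ bits. Any interactive protocol with entrywise error below $\rho/2$ must send, on each link and in expectation, as much as a random such tree that gathers about $\rho^{-2}$ samples. A one-pass protocol attains these loads. Both statements hold up to polylogarithmic factors in bits and accuracy, for an estimate produced at one agent. They assume a bounded spectrum and at most $1/\rho$ nonzeros per column. They also require $d$ and $1/\rho$ to be at least polylogarithmic in the problem size, which includes the number of rounds. The results extend to prior restrictions of the edge set that have comparable minimum and average degree, with an additional gap equal to the column sparsity.

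## 1 INTRODUCTION

The zeros of a Gaussian precision matrix are the conditional independences among the variables. Covariance selection (Dempster, 1972) uses these zeros to learn a Gaussian graphical model (GGM) from few samples. Under suitable conditions, the required sample size grows only logarithmically with the dimension $d$ (Cai et al., 2011).

The samples are often held by $m$ agents that can talk only to their neighbors. Xia et al. (2025) introduced NetGGM for this setting. It converges linearly to the graphical lasso estimate (Friedman et al., 2008) without a coordinator, but each iteration sends order $d^2$ numbers over each link. They leave the reduction of this overhead to future work. A sparse estimate has only order $d$ entries, so large savings might seem possible.

This paper asks what the best possible protocol sends over each link. Two difficulties arise in the lower bound. First, a bit is more informative when it summarizes many samples, so groups of agents of all sizes must be considered together. Second, the answer is short. Any region that collects enough samples can solve the problem and announce the result cheaply, so no fixed cut of the network has to carry much traffic.

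Our contributions are as follows. They hold under the assumptions summarized in the abstract and stated in Sections 3 and 5.

- We give a protocol, TreeGGM, that gathers order $\rho^{-2}\log d$ samples along a tree and attains entrywise error below $\rho/2$. Up to a logarithmic factor, a link serving $w$ samples carries $d\min\{w,d\}$ bits.
- We prove that mixtures of such trees are optimal on all links simultaneously, up to polylogarithmic factors in expected bits and accuracy. Competing protocols may use interaction, randomization, coding at intermediate agents, and silence.
- We quantify the value of prior knowledge. If the edges lie in a candidate graph with minimum and average degree of order $k$, the cost per link becomes $d\min\{w,k\}$, up to a further factor equal to the column sparsity. Sparsity alone gives no such saving, because the lower bound holds for models with one edge.
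- We evaluate the optimum on standard networks. Take bounded sparsity, one sample per agent, $m\ge d$, and the centralized error $\sqrt{\log d/m}$. Up to polylogarithmic factors, the cost per agent is $d$ on a star, $d^{3/2}$ on a square grid, and $d^2$ on a line.

## 2 RELATED WORK

**Distributed GGM estimation.** Arroyo and Hou (2016) and Nezakati and Pircalabelu (2023) combine debiased local estimates at a central node. NetGGM needs neither a central node nor accurate local estimates. These works give upper bounds. Rahmani et al. (2025) and Tan and Han (2026) prove lower bounds for covariance estimation when the variables, rather than the samples, are split.

**Communication limits in estimation.** The lower bounds of Zhang et al. (2013), Braverman et al. (2016), Han et al. (2018) and Barnes et al. (2020) concern a coordinator or a shared blackboard. The closest result is due to Dagan and Shamir (2018). They show that finding a pair with correlation $\rho$ takes $\tilde\Omega(d^2/(n\rho^2))$ broadcast bits when each machine has $n$ samples and $n\rho^2$ is small. Their Gaussian theorem requires $n\ge Cd^6$. Our bound permits arbitrary local sample sizes and accounts for the route that information must travel. Our Lemma 3 follows the principle of Han et al. and Barnes et al. that sub-Gaussian scores limit the information per bit.

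**Communication over general networks.** Tiwari (1987), Chattopadhyay et al. (2014) and Chattopadhyay and Rudra (2015) study how topology affects the cost of computing a given function. We take from the last of these the use of tree embeddings in communication lower bounds. Ayaso et al. (2010) and Xu and Raginsky (2017) give information-theoretic bounds for function computation.

**Network design.** Our cost function is that of single-sink rent-or-buy design (Karger and Minkoff, 2000; Gupta et al., 2003), with a quota and a free choice of sink. Awerbuch and Azar (1997) applied tree embeddings to such problems. Goel and Estrin (2003) use concave link costs as a model of data aggregation. Here the concave cost is derived from the statistical problem and shown to apply to all protocols.

## 3 PROBLEM FORMULATION

### 3.1 Network Topology

The network is an undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ on $m\ge2$ agents.

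**Assumption 1.** *Any two agents are joined by a path in $\mathcal G$.*

A protocol runs for $R$ synchronous rounds. In each round, each agent sends a $0$, a $1$, or nothing on each incident link. Longer messages take several rounds. An agent's actions are arbitrary measurable functions of its samples, the symbols it has received, and shared randomness. At the end, exactly one agent announces an estimate $\hat{\mathbf\Theta}$. Its identity may depend on the data. The network and the sample sizes are known to all agents.

### 3.2 The Estimation Problem

Agent $v$ holds $n_v\ge0$ samples. All $N=\sum_vn_v$ samples are independent with law $\mathcal N(\mathbf 0,\mathbf\Theta^{-1})$ on $\mathbb R^d$. A known *candidate graph* $\mathcal H$ on the $d$ variables lists the pairs that may interact.

**Assumption 2.** *For an integer $k\ge1$, the graph $\mathcal H$ has minimum degree at least $k$ and at most $kd$ edges.*

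The problem without prior knowledge has complete $\mathcal H$ and $k=d-1$. Bands, lattices and regular graphs are other examples.

Fix $s\ge2$ and $\kappa\ge2$. Let $\mathcal M$ be the set of precision matrices with off-diagonal support in $\mathcal H$, at most $s$ nonzeros per column, and spectrum in $[1/\kappa,\kappa]$. For $0<\rho\le1/2$, a protocol is *$\rho$-accurate* if

$$\mathbb P_{\mathbf\Theta}\big(\|\hat{\mathbf\Theta}-\mathbf\Theta\|_{\max}<\rho/2\big)\ge0.9\qquad\text{for all }\mathbf\Theta\in\mathcal M.$$

Thresholding at $\rho/2$ then recovers the graph whenever its nonzero entries have magnitude at least $\rho$.

The *load* $b_e$ of a link $e$ is the supremum over $\mathcal M$ of the expected number of bits sent on it. Silence is free. Throughout,

$$\tau=\log(2mdNR).$$

### 3.3 Gathering Plans

A *plan* $\mathcal T$ with quota $Q\le N$ selects $q_v\le n_v$ samples at each agent, with $\sum_vq_v=Q$. It also specifies a rooted subtree of $\mathcal G$ containing every agent with $q_v>0$. Let $w_e$ count the selected samples whose path to the root uses $e$. Define

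$$\gamma_e(\mathcal T)=\min\{w_e,k\},\qquad
\mathcal R(Q)=\operatorname{conv}\{\boldsymbol\gamma(\mathcal T):\mathcal T\text{ has quota }Q\}+\mathbb R_+^{\mathcal E}.$$

For nonnegative link prices $\boldsymbol\ell$, the cheapest plan costs

$$\Psi_{\boldsymbol\ell}(Q)=\min_{\mathcal T}\sum_e\ell_e\min\{w_e,k\}.$$

## 4 ALGORITHM DESIGN

We first describe a centralized estimator that reads the data only through bilinear queries. We then answer these queries over the network.

### 4.1 Hard Thresholding for Sparse GGM

Let $\mathbf S$ be the sample covariance matrix of the $Q$ selected samples. Let $\Pi$ zero out all off-diagonal entries outside $\mathcal H$. Let $\mathrm{HT}_{s'}$ keep the $s'$ largest entries of each column in magnitude. Set

$$\mu=\frac1{4\kappa^2},\qquad s'=s+\lceil4s/\mu^2\rceil,\qquad t_*=\lceil2\mu^{-1}\log Q\rceil.$$

Algorithm 1 combines iterative hard thresholding (Jain et al., 2014) with the debiasing step of Janková and van de Geer (2015).

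> **Algorithm 1** Sparse GGM via hard thresholding
>
> **given** $\mathbf B^{(0)}=\mathbf 0$
>
> **for** $t=0,\dots,t_*-1$: $\ \mathbf B^{(t+1)}=\mathrm{HT}_{s'}\big(\mathbf B^{(t)}-\frac1{2\kappa}\Pi(\mathbf S\mathbf B^{(t)}-\mathbf I)\big)$
>
> **set** $\mathbf B=\mathbf B^{(t_*)}$ and $\tilde{\mathbf\Theta}=\Pi(\mathbf B+\mathbf B^\top-\mathbf B^\top\mathbf S\mathbf B)$
>
> **return** $\tilde{\mathbf\Theta}$ with all entries of magnitude at most $\rho/5$ set to zero.

Every access to the data is a *query* $\Pi(\mathbf B_1^\top\mathbf S\mathbf B_2)$ with sparse $\mathbf B_1,\mathbf B_2$.

### 4.2 Proposed Algorithm: TreeGGM

Put $L=\lceil5\kappa^2\rceil dQ$. To *quantize* a number, clip it to $[-L,L]$ and round it to a multiple of $L^{-3}$. The root of a plan runs Algorithm 1, quantizing the argument of $\mathrm{HT}_{s'}$. It answers each query by Algorithm 2, using only links with $w_e\ge1$.

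> **Algorithm 2** One query of TreeGGM
>
> **Local transformation.** The root sends $\mathbf B_1,\mathbf B_2$ down the tree. For each selected sample $\mathbf x$, its owner quantizes $\mathbf u=\mathbf B_1^\top\mathbf x$ and $\mathbf u'=\mathbf B_2^\top\mathbf x$.
>
> **Aggregation.** A link with $w_e\le k$ forwards its $w_e$ pairs $(\mathbf u,\mathbf u')$. A link with $w_e>k$ forwards the exact sum of $\Pi(\mathbf u\mathbf u'^\top)$ over its samples.
>
> **return** the total of $\Pi(\mathbf u\mathbf u'^\top)$ at the root, divided by $Q$.

If $\mathcal H$ is complete, the root makes only the query $\mathbf B_1=\mathbf B_2=\mathbf I$, which needs no downward message. It then finishes locally, so the protocol takes one pass.

## 5 COMMUNICATION ANALYSIS

**Achievable Loads.** The constants $C,C_1$ in the first theorem depend only on $\kappa$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, $s\le1/\rho$, and $C_1\rho^{-2}\log d\le Q\le N$. For every plan $\mathcal T$ with quota $Q$, TreeGGM is $\rho$-accurate, takes at most $Cmd^2\log^2(dQ)$ rounds, and has loads*

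$$b_e\le Cs\log^2(dQ)\,d\,\gamma_e(\mathcal T).$$

*If $\mathcal H$ is complete, then $b_e\le C\log(dQ)\,d\,\gamma_e(\mathcal T)$.*

**Necessary Loads.** Our main result is the converse. For a sufficiently large absolute constant $C_2$, put

$$\Lambda=C_2\,\tau^5\exp\big(C_2\,\rho\sqrt{Q\tau}\big).$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, $Q$ is an integer with $\tau\le Q\le N$, and $d\ge\Lambda$. For every $\rho$-accurate protocol there is a random plan $\mathcal T$ with quota $Q$ such that*

$$b_e\ \ge\ \frac d\Lambda\,\mathbb E\,\gamma_e(\mathcal T)\qquad\text{for every link }e.$$

*In particular, $\langle\boldsymbol\ell,\mathbf b\rangle\ge d\,\Psi_{\boldsymbol\ell}(Q)/\Lambda$ for all nonnegative prices $\boldsymbol\ell$.*

The proof examines nested clusters of agents, from small diameter to large. It *retires* the remaining agents of a cluster when they have few samples relative to that scale. If some cluster accumulates $Q$ unretired samples, a cheap plan exists. Otherwise all agents retire, and we charge their information to the boundaries at which they do so. The main step adds these charges across scales. Losing a constant per scale would cost a polynomial factor. We avoid this with a recursion for the divergence from the null law to the alternative.

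**The Load Region.** Let $\mathcal A(\rho)$ be the set of vectors that dominate the loads of some $\rho$-accurate protocol with $R$ rounds. Shared randomness lets TreeGGM mix plans, so the two theorems give the following.

**Corollary 3.** *Let $Q_+=\lceil C_1\rho^{-2}\log d\rceil$ and $Q_-=\lfloor\rho^{-2}/\tau\rfloor$. Suppose that Assumptions 1 and 2 hold, $\rho^{-1}\ge\max\{s,2\tau\}$, $d\ge C\tau^5$, $N\ge Q_+$, and $R\ge Cmd^2\log^2(dN)$. Then*

$$Cs\tau^2d\cdot\mathcal R(Q_+)\ \subseteq\ \mathcal A(\rho)\ \subseteq\ \frac d{C\tau^5}\cdot\mathcal R(Q_-).$$

*For complete $\mathcal H$, the factor $s\tau^2$ can be replaced by $\tau$.*

The two quotas can also be matched up to a constant, at a cost of $d^\epsilon$ in bits. Suppose in addition that $\tau\le A\log d$, and fix $\epsilon\in(0,1)$. For a small $c=c(A,\epsilon)$ and large $d$, Theorem 2 applies to $Q=\lfloor c\rho^{-2}\log d\rfloor$ with $\Lambda\le d^\epsilon$.

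**Complexity.** When TreeGGM succeeds, its output has at most $sd$ nonzeros. Delivering it to every agent therefore adds $O(msd\tau)$ bits.

## 6 OTHER STRUCTURES AND LOSSES

The proof of Theorem 2 uses only the identity and models with one edge, whose entry is $-\rho$. The bound therefore survives any structural assumption that admits these models, including nonpositive off-diagonal entries ($\mathrm{MTP}_2$).

The bound also holds for an averaged loss.

**Theorem 4.** *Suppose that Assumption 1 holds and $\mathcal H$ is complete. Replace $\rho$-accuracy by*

$$\mathbb P_{\mathbf\Theta}\big(\|\hat{\mathbf\Theta}-\mathbf\Theta\|_F^2\le d\rho^2/200\big)\ge0.9\qquad\text{for all }\mathbf\Theta\in\mathcal M.$$

*The conclusion of Theorem 2 then holds whenever $\Lambda\le\min\{d,Q\}$ and $Q\le N$. Conversely, if $Cs\rho^{-2}\log d\le Q\le N$, the iterate $\mathbf B$ of TreeGGM meets this requirement with the loads of Theorem 1.*

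## 7 EXAMPLES

Give each agent $n\ge1$ samples and use unit prices, so that $\langle\boldsymbol\ell,\mathbf b\rangle$ is the total load. Put $\nu=\min\{n,k\}$ and $a(q)=\min\{q,\max\{1,k/n\}\}$.

**Proposition 5.** *Let $2n\le Q\le N$ and $q=Q/n$. On every connected network, $\Psi(Q)\ge\nu q/2$ and $\Psi(N)\le\nu m\operatorname{diam}(\mathcal G)$. On the $D$-dimensional grid with equal sides,*

$$\Psi(Q)\ge c_D\,\nu q\,a(q)^{1/D},\qquad\Psi(N)\le C_D\,\nu m\,a(m)^{1/D}.$$

Take the centralized accuracy $\rho=\sqrt{C_1\log d/N}$. Assume the conditions of Corollary 3 and $m\ge C\tau^2$. Then $Q_+=N$ and $Q_-\ge N/(C'\tau^2)\ge2n$, which gives Table 1.

Table 1: Optimal bits per agent for complete $\mathcal H$, up to powers of $\tau$.

| Network | General $n$ | $n=1$, $m\ge d$ |
|---|---|---|
| Diameter $\tau^{O(1)}$ (star, clique, expander) | $d\min\{n,d\}$ | $d$ |
| Grid of fixed dimension $D$ | $d\min\{n,d\}\,a(m)^{1/D}$ | $d^{1+1/D}$ |
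| Line | $d\min\{N,d\}$ | $d^2$ |

In this setting, on a line with $N\ge d$, no compression scheme brings the total traffic polynomially below that of one NetGGM iteration. On a square grid with $n=1$ and $m\ge d$, the whole task costs about $\sqrt d$ times less than one such iteration.

## 8 CONCLUSIONS AND FUTURE WORK

Under the stated assumptions, the expected link loads needed for covariance selection are those of a mixture of rent-or-buy trees, up to polylogarithmic factors. We have not determined these factors, nor whether the factor $s$ for incomplete candidate graphs is needed. The optimal running time under hard bandwidth limits also remains open. Theorem 2 bounds it from below, since $b_e\le2R$. Matching that bound would require splitting a single execution among many trees.

# Supplementary Materials

## A NOTATIONS

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_{\max}$ the largest absolute entry. Entropy $\mathrm H$ and divergence $\mathrm{KL}$ use natural logarithms. The constant $C$ may change between lines. It depends on $\kappa$ in upper bounds and is absolute in Appendix C.

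We use the following bound (Davidson and Szarek, 2001). If $\mathbf X$ is a $p\times q$ standard Gaussian matrix, then

$$\mathbb P\big(\|\mathbf X\|>\sqrt p+\sqrt q+t\big)\le e^{-t^2/2}.\tag{1}$$

For $p\ge q$, its least singular value is below $\sqrt p-\sqrt q-t$ with at most the same probability.

## B PROOF OF THEOREM 1

Put $\mathbf W=\mathbf S-\mathbf\Theta^{-1}$, $\lambda=\sqrt{\log d/Q}$ and $\bar s=2s'+s$. Suppose that $Q\ge Cs\log d$. With probability at least $0.9$:

1. every principal submatrix of $\mathbf S$ of size at most $\bar s$ has spectrum in $[1/(2\kappa),2\kappa]$;
2. $\|\mathbf W\mathbf\Theta\|_{\max}$ and $\|\mathbf\Theta\mathbf W\mathbf\Theta\|_{\max}$ are at most $C\lambda$.

The first follows from the singular value bounds and a union bound. The second follows from Bernstein's inequality for products of Gaussians and a union bound. We work on this event.

**Quantization.** Each selected sample has squared norm at most $Q\operatorname{tr}\mathbf S\le2\kappa dQ$. As long as the columns of the iterate have norm at most $3\kappa$, nothing is clipped. Each entry of an answer then has error at most $2L^{-2}$. For complete $\mathcal H$, the locally computed answers have error at most $18\kappa^2dL^{-2}$. Both errors are at most $1/Q$.

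**Contraction.** Fix a column $\boldsymbol\theta$ of $\mathbf\Theta$, with support $K$. Restrict attention to the coordinates that $\Pi$ retains in this column. Let $\mathbf z^{(t)}$ be the column of the iterate and $\mathbf y$ the argument of $\mathrm{HT}_{s'}$. Let $K'$ be the set of coordinates kept.

If any coordinate is discarded, then $|K'\setminus K|\ge s'-s$. Kept entries are at least as large as discarded ones, and $\boldsymbol\theta$ vanishes on $K'\setminus K$. Hence

$$\|\mathbf y_{K\setminus K'}\|\le\sqrt{\tfrac s{s'-s}}\,\|\mathbf y_{K'\setminus K}\|\le\tfrac\mu2\|(\mathbf y-\boldsymbol\theta)_{K'}\|.$$

Let $K''=K\cup K'\cup\operatorname{supp}\mathbf z^{(t)}$, which has size at most $\bar s$. Up to quantization,

$$\mathbf y-\boldsymbol\theta=\big(\mathbf I-\tfrac1{2\kappa}\mathbf S\big)(\mathbf z^{(t)}-\boldsymbol\theta)-\tfrac1{2\kappa}\mathbf W\boldsymbol\theta.$$

On $K''$ the first matrix has norm at most $1-\mu$. Therefore

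$$\|\mathbf z^{(t+1)}-\boldsymbol\theta\|\le(1+\tfrac\mu2)\|(\mathbf y-\boldsymbol\theta)_{K''}\|\le(1-\tfrac\mu2)\|\mathbf z^{(t)}-\boldsymbol\theta\|+C\sqrt s\,\lambda.$$

By induction the columns stay bounded by $3\kappa$. After $t_*$ steps, the columns of $\mathbf\Delta=\mathbf B-\mathbf\Theta$ satisfy

$$\|\mathbf\Delta_j\|\le C\sqrt s\,\lambda,\qquad\|\mathbf\Delta_j\|_1\le Cs\lambda.\tag{2}$$

**Debiasing.** Direct expansion gives

$$\mathbf B+\mathbf B^\top-\mathbf B^\top\mathbf S\mathbf B-\mathbf\Theta=-\mathbf\Theta\mathbf W\mathbf\Theta-\mathbf\Delta^\top\mathbf W\mathbf\Theta-\mathbf\Theta\mathbf W\mathbf\Delta-\mathbf\Delta^\top\mathbf S\mathbf\Delta.$$

Bound the last term entrywise by Cauchy–Schwarz and property 1, and the others by property 2 and (2). For large $C_1$ we obtain $\|\tilde{\mathbf\Theta}-\mathbf\Theta\|_{\max}\le C(\lambda+s\lambda^2)\le\rho/5$. The final thresholding removes all false entries and leaves error at most $2\rho/5$.

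**Loads.** Each transmitted number takes $O(\log(dQ))$ bits. A query sends at most $3d\gamma_e$ numbers up link $e$. If $\gamma_e\ge1$, it also sends $O(d\min\{s,d\})$ numbers down. There are $O(\log Q)$ queries, or one upward pass when $\mathcal H$ is complete. Using the links one at a time gives the bound on rounds. □

## C PROOF OF THEOREM 2

We prove a statement that also yields Theorem 4.

Let $I,J$ be disjoint sets of variables. Let $F\subseteq I\times J$ satisfy $|F|\ge kd/16$, and suppose that each set $F_j=\{i:(i,j)\in F\}$ has at most $k$ elements. Under $\mathbb P_0$, the samples are i.i.d., and their coordinates in $I\cup J$ are independent standard normals, independent of the other coordinates. For $f=(i,j)\in F$, the law $\mathbb P_f$ is obtained by replacing $x_j$ with $x_j+\rho x_i$ in every sample.

**Proposition 6.** *Suppose that Assumption 1 holds, $\tau\le Q\le N$, and $d\ge\Lambda$. Suppose that the announcing agent reports a set $\hat F\subseteq F$ of size at most $u$, where $1\le u\le|F|/10$, and that*

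$$\frac1{|F|}\sum_{f\in F}\mathbb P_f(f\in\hat F)\ge0.8.$$

*Let $\mathbf b^0$ be the expected loads under $\mathbb P_0$. Then, for all positive prices $\boldsymbol\ell$,*

$$\langle\boldsymbol\ell,\mathbf b^0\rangle\ge\Big(\frac{6d}\Lambda-\frac uQ-\frac{2u}k\Big)\Psi_{\boldsymbol\ell}(Q).$$

Write $B=\langle\boldsymbol\ell,\mathbf b^0\rangle$ and $\Psi=\Psi_{\boldsymbol\ell}(Q)$. We may assume $\Psi>0$. Since $\Lambda\le d\le e^\tau$, we have $\rho^2Q\le\tau$.

### C.1 Retiring agents along a hierarchy

Give $\mathcal V$ the shortest-path metric with lengths $\boldsymbol\ell$. We use the theorem of Fakcharoenphol et al. (2004) in its hierarchical form. Every $m$-point metric has random nested partitions, indexed by $j\in\mathbb Z$, whose level-$j$ cells have diameter at most $2^j$ and which satisfy, for all points $v,v'$,

$$\mathbb E\sum_j2^j\,\mathbf 1\{\text{level }j\text{ separates }v,v'\}\le C\log m\cdot\operatorname{dist}(v,v').$$

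Let $h$ be the least nonnegative integer with $\tau k2^h\ge Q$. Then $h+1\le C\tau$ and $2^h\le1+2Q/k$. Choose an integer power of two $r$ with

$$\frac\Psi{10(h+1)Q}<r\le\frac\Psi{5(h+1)Q}.$$

Let $b(U)$ be the sum of $b_e^0$ over the links leaving a set $U$ of agents. By averaging, there are nested partitions $\mathcal P_0,\dots,\mathcal P_h$ whose level-$g$ clusters have diameter at most $r2^g$ and which satisfy

$$\sum_{g=0}^h2^g\sum_{U\in\mathcal P_g}b(U)\le\frac{CB\log m}r\le\frac{C\tau^2QB}\Psi.\tag{3}$$

Clusters at different levels are regarded as distinct, even when they are equal as sets.

Initially all agents are active. Process the levels in the order $g=0,\dots,h$. For $U\in\mathcal P_g$, let $\alpha(U)$ be the number of samples held by its active agents. If $\alpha(U)\le\tau k2^g$, call $U$ *retired*, let $A_U$ be its set of active agents, and deactivate them.

**Lemma 1.** *Every cluster has $\alpha(U)<Q$.*

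*Proof.* Take a counterexample $U$ at the lowest level $g$. If $g=0$, route $Q$ of its samples to one of its agents along a shortest-path tree. This plan costs at most $rQ<\Psi$, a contradiction.

If $g\ge1$, choose unretired children of $U$ whose active samples total between $Q$ and $2Q$. Choose a leader in each cluster. Route these samples along shortest paths to their level-$0$ leaders, and then from leader to leader up to $U$. Charge a path carrying $w$ samples its length times $\min\{w,k\}$.

The first stage costs at most $2rQ$. Any cluster $U'$ at a level $g'<g$ that contains one of these samples is unretired, as are its ancestors below $U$. It therefore forwards all $\alpha(U')>k2^{g'}$ of its active samples. This costs at most $kr2^{g'+1}\le2r\alpha(U')$. Each level thus costs at most $4rQ$, and the total is at most $(4h+2)rQ<\Psi$.

Superpose the paths into a directed single-sink flow $(w_a)$. By subadditivity, its cost $\sum_a\ell_a\min\{w_a,k\}$ is below $\Psi$. This cost is concave and nondecreasing. Among flows with the same supplies, it is therefore minimized at a vertex of the flow polyhedron. Such a vertex is supported on a tree directed to the sink. Discarding surplus samples gives a plan with quota $Q$ and cost below $\Psi$, a contradiction. □

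It follows that every cluster of $\mathcal P_h$ is retired. The sets $A_U$ therefore partition the agents, and at most $m$ of them are nonempty. At level $g$, the set $A_U$ holds at most $\bar n_g=\min\{\tau k2^g,Q\}$ samples. Summing geometric series gives

$$\bar n_g\ge\tau,\qquad\sum_g\sqrt{\bar n_g}\le5\sqrt Q,\qquad\sum_g\bar n_g\le3Q.\tag{4}$$

### C.2 The information on one boundary

Let $\omega$ consist of the shared randomness and all sample coordinates outside $J$. It has the same law under $\mathbb P_0$ and every $\mathbb P_f$. For a set $A$ of agents, let $\mathbf X_A$ and $\mathbf Y_A$ be its data matrices on the columns $I$ and $J$. Under $\mathbb P_0$ and given $\omega$, the protocol is a deterministic function of the standard Gaussian matrix $\mathbf Y_{\mathcal V}$.

Give each agent $|F|$ report slots, which are silent unless that agent marks $\hat F$ in them. The *boundary record* $M_U$ consists of all symbols, in both directions, on links leaving $U$, together with the report slots of the agents in $U$. Let $o(U)$ be the expected number of marks in these slots under $\mathbb P_0$. Over any partition, $\sum_Uo(U)\le u$.

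**Lemma 2.** *Under $\mathbb P_0$ the following hold.*

*(a) $\mathrm H(M_U)\le3\tau\big(b(U)+o(U)\big)+1/m$.*

*(b) Fix $\omega$. Let $U_1,\dots,U_q$ be disjoint sets of agents and $O$ the remaining agents. Given $(M_{U_1},\dots,M_{U_q},\mathbf Y_O)$, the matrices $\mathbf Y_{U_i}$ are independent. Each has the law that it has given $M_{U_i}$ alone.*

*Proof.* (a) The record has at most $2m^2d^2R$ slots. For $0<\delta\le1/2$, a slot that is non-silent with probability $p$ has entropy at most $p\log(2/\delta)+2\delta$. Sum over the slots with $\delta=1/(4m^3d^2R)$.

(b) For a record $\xi$, let $E_U(\xi)$ be the set of inputs on which the agents of $U$, fed the incoming symbols of $\xi$, produce its outgoing and report symbols. By induction on the rounds, $M_{U_i}=\xi_i$ holds for all $i$ exactly when:

- the records $\xi_i$ agree on shared links;
- the agents of $O$, fed the symbols addressed to them, produce the symbols attributed to them;
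- $\mathbf Y_{U_i}\in E_{U_i}(\xi_i)$ for every $i$.

The second condition involves only $\mathbf Y_O$. The conditional law is therefore the product of the Gaussian laws restricted to the sets $E_{U_i}(\xi_i)$. The case $q=1$ identifies the factors. □

Call $\omega$ *good* if, for every retired $U$ at level $g$ and $A=A_U$,

$$\|\mathbf X_{A,i}\|\le5\sqrt{\bar n_g}\quad(i\in I),\qquad\|\mathbf X_{A,F_j}\|\le6\sqrt{\tau k2^g}\quad(j\in J).$$

By (1) with $t=4\sqrt\tau$, this fails with probability at most $mde^{-8\tau}\le0.01$. Fix a good $\omega$. Until Section C.4, expectations refer to $\mathbb P_0$ given $\omega$.

For $f=(i,j)$, let $\mathbf a_f$ be the matrix with column $j$ equal to $\rho\mathbf X_{A,i}$ and all other columns zero. Under $\mathbb P_f$, the matrix $\mathbf Y_A$ is shifted by $\mathbf a_f$. Its likelihood ratio is

$$G_f=\exp\big(\langle\mathbf a_f,\mathbf Y_A\rangle-\tfrac12\|\mathbf a_f\|_F^2\big).$$

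Put $\sigma_g=5\rho\sqrt{\bar n_g}$, so that $\|\mathbf a_f\|_F\le\sigma_g$. Put $\beta_g=8\sqrt\tau\,\sigma_g+\sigma_g^2$. By (4) and $\rho^2Q\le\tau$,

$$\beta:=\sum_g\beta_g\le275\,\rho\sqrt{Q\tau}.\tag{5}$$

Let $\bar G_f$ be $G_f$ clipped to $[e^{-\beta_g/2},e^{\beta_g/2}]$, and define

$$\tilde G_{U,f}=\bar G_f/\mathbb E\bar G_f\in[e^{-\beta_g},e^{\beta_g}].$$

The Gaussian tail bound gives

$$\mathbb E|\bar G_f-G_f|\le\mathbb P_f(G_f>e^{\beta_g/2}\mid\omega)+\mathbb P_0(G_f<e^{-\beta_g/2}\mid\omega)\le2e^{-8\tau}.$$

Hence $\mathbb E|\tilde G_{U,f}-G_f|\le4e^{-8\tau}$. Let $\tilde{\mathbb P}_f$ be the law with density $\prod_U\tilde G_{U,f}$ relative to $\mathbb P_0(\cdot\mid\omega)$, where the product runs over retired clusters. Both this law and $\mathbb P_f(\cdot\mid\omega)$ are products over the sets $A_U$, so

$$\mathrm{TV}\big(\tilde{\mathbb P}_f,\mathbb P_f(\cdot\mid\omega)\big)\le2me^{-8\tau}\le0.01.\tag{6}$$

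**Lemma 3.** *For a retired cluster $U$ at level $g$, put $\chi_{U,f}=\mathbb E\big(\mathbb E[\tilde G_{U,f}\mid M_U]-1\big)^2$. Let $\mathrm H_\omega$ denote entropy at the fixed $\omega$. Then*

$$\sum_{f\in F}\chi_{U,f}\le72\,e^{2\beta_g}\rho^2\tau k2^g\,\mathrm H_\omega(M_U).$$

*Proof.* For a unit vector $\mathbf c\in\mathbb R^F$, consider $\phi=\sum_fc_f\tilde G_{U,f}$ as a function of $\mathbf Y_A$. Almost everywhere, its gradient is $\sum_fc_f\vartheta_f\mathbf a_f$ with $0\le\vartheta_f\le e^{\beta_g}$. Column $j$ of this gradient is $\rho\mathbf X_{A,F_j}(c_{ij}\vartheta_{ij})_{i\in F_j}$. So $\phi$ is Lipschitz with constant $L_0$, where $L_0^2=36e^{2\beta_g}\rho^2\tau k2^g$.

Gaussian concentration gives $\log\mathbb Ee^{t(\phi-\mathbb E\phi)}\le t^2L_0^2/2$. Let $\pi_0$ be the standard Gaussian law and $\pi$ any other law of $\mathbf Y_A$. The variational formula for divergence gives $\mathbb E_\pi\phi-\mathbb E\phi\le L_0\sqrt{2\,\mathrm{KL}(\pi\|\pi_0)}$. Maximizing over $\mathbf c$,

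$$\sum_f\big(\mathbb E_\pi\tilde G_{U,f}-1\big)^2\le2L_0^2\,\mathrm{KL}(\pi\|\pi_0).$$

Take $\pi$ to be the law of $\mathbf Y_A$ given $M_U$, and average. The average divergence is the mutual information between $\mathbf Y_A$ and $M_U$, which is at most $\mathrm H_\omega(M_U)$. □

### C.3 Accumulation across scales

Fix $f$ and omit it from the notation. For a retired cluster $U$, let $\Gamma_U$ be the product of $\tilde G_{U'}$ over $U'=U$ and all retired descendants $U'$ of $U$. Define

$$Z_U=\mathbb E[\Gamma_U\mid M_U],\qquad K_U=\mathbb E[-\log Z_U].$$

Let $\varphi(z)=z-1-\log z$, which is convex and nonnegative. Since $\mathbb EZ_U=1$, we have $K_U=\mathbb E\varphi(Z_U)$.

**Lemma 4.** *Let $U$ be retired at level $g$, and let $U_1,\dots,U_q$ be its maximal retired proper descendants. Then*

$$K_U\le\exp\Big(4\beta_g+\frac1{h+1}\Big)\sum_{i=1}^qK_{U_i}+\big(h+1+e^{\beta_g}\big)\chi_U.$$

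*Proof.* The sets $A_U,U_1,\dots,U_q$ partition $U$. Let $O$ be the complement of $\bigcup_iU_i$ in $\mathcal V$. Both $M_U$ and $\tilde G_U$ are functions of $(M_{U_1},\dots,M_{U_q},\mathbf Y_O)$, because these data suffice to simulate the agents of $O$. Put $Z=\prod_iZ_{U_i}$. By Lemma 2(b),

$$Z_U=\mathbb E[\tilde G_UZ\mid M_U],\qquad\mathbb EZ=\mathbb E\prod_i\Gamma_{U_i}=1,\qquad\mathbb E\varphi(Z)=\sum_iK_{U_i}.$$

Write $Z_U=yz$ with $y=\mathbb E[\tilde G_U\mid M_U]\in[e^{-\beta_g},e^{\beta_g}]$. Then $z$ is a conditional average of $Z$ with weight $\tilde G_U/y\le e^{2\beta_g}$. Jensen's inequality gives

$$\mathbb E\varphi(z)\le e^{2\beta_g}\sum_iK_{U_i}.\tag{7}$$

Next use the identity

$$\varphi(yz)=\varphi(y)+\varphi(z)+(y-1)(z-1).$$

The first term satisfies $\varphi(y)\le(y-1)^2/y\le e^{\beta_g}(y-1)^2$. For the last term, note that for $|t|\le1/2$,

$$\sup_{z>0}\{t(z-1)-\varphi(z)\}=-t-\log(1-t)\le t^2.$$

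Apply this with $t=(y-1)/\eta$, where $\eta=\frac1{h+1}+2(e^{\beta_g}-1)$. It gives

$$(y-1)(z-1)\le\eta\,\varphi(z)+(h+1)(y-1)^2.$$

Now take expectations, use (7), and note that $1+\eta\le\exp(2\beta_g+\frac1{h+1})$. □

### C.4 Completing the proof

*Proof of Proposition 6.* Let $\mathbf M=(M_U)_{U\in\mathcal P_h}$, which determines $\hat F$. By Lemma 2(b), its likelihood ratio under $\tilde{\mathbb P}_f$ is $\prod_{U\in\mathcal P_h}Z_U$. The divergence from its null law to its law under $\tilde{\mathbb P}_f$ is therefore $D_f(\omega)=\sum_{U\in\mathcal P_h}K_U$.

The ancestors of a cluster lie at distinct levels. Iterating Lemma 4 thus gives

$$D_f(\omega)\le e^{4\beta+1}(h+1+e^\beta)\sum_{U\text{ retired}}\chi_{U,f}.\tag{8}$$

Let $\bar D=|F|^{-1}\sum_f\mathbb E_\omega[\mathbf 1\{\omega\text{ good}\}D_f(\omega)]$. Averaged over $f$, the event $f\in\hat F$ has probability at least $0.8$ under $\mathbb P_f$ and at most $u/|F|\le0.1$ under $\mathbb P_0$. By (6), Pinsker's inequality and Jensen's inequality, $0.7\le0.02+\sqrt{\bar D/2}$. Hence $\bar D\ge1/2$.

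Combine (8) with Lemma 3, $|F|\ge kd/16$, and $\mathbb E_\omega\mathrm H_\omega(M_U)\le\mathrm H(M_U)$. This yields

$$\frac12\le\bar D\le\frac{Ce^{7\beta}\rho^2\tau^2}d\sum_{g=0}^h2^g\sum_{U\in\mathcal P_g}\mathrm H(M_U).$$

By Lemma 2(a) and (3), the double sum is at most

$$C\tau\Big(\frac{\tau^2QB}\Psi+2^hu\Big)\le C\tau^3Q\Big(\frac B\Psi+\frac uQ+\frac{2u}k\Big).$$

Finally, (5) and $\rho^2Q\le e^{2\rho\sqrt{Q\tau}}$ show that $Ce^{7\beta}\rho^2Q\tau^5\le\Lambda/12$ when $C_2$ is large. Therefore

$$1\le\frac\Lambda{6d}\Big(\frac B\Psi+\frac uQ+\frac{2u}k\Big),$$

which is the claim. □

*Proof of Theorem 2.* Take a maximum cut $(I,J)$ of $\mathcal H$ with $|J|\ge d/2$. Every vertex has at least half of its neighbors on the other side. For each $j\in J$, let $F_j$ consist of $\lceil k/2\rceil$ of its neighbors in $I$. Then $|F|\ge kd/4$.

Let $\mathbb P_0$ correspond to $\mathbf\Theta=\mathbf I$. The precision matrix of $\mathbb P_{(i,j)}$ equals the identity except on the block $\{i,j\}$, where it is

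$$\begin{pmatrix}1+\rho^2&-\rho\\-\rho&1\end{pmatrix}.$$

This block has determinant $1$ and trace at most $9/4$, so the matrix lies in $\mathcal M$.

Let $\hat F$ contain a single pair of $F$ that maximizes $|\hat\Theta_f|$. Accuracy gives $\mathbb P_f(f\in\hat F)\ge0.9$. Apply Proposition 6 with $u=1$. Since $\mathbf b\ge\mathbf b^0$ and $d\ge\Lambda$,

$$\langle\boldsymbol\ell,\mathbf b\rangle\ge\Big(\frac{6d}\Lambda-3\Big)\Psi_{\boldsymbol\ell}(Q)\ge\frac d\Lambda\Psi_{\boldsymbol\ell}(Q).$$

By continuity this holds for all nonnegative prices. The set $(d/\Lambda)\mathcal R(Q)$ is closed, convex and upward closed. If it did not contain $\mathbf b$, a nonnegative vector $\boldsymbol\ell$ would strictly separate the two, contradicting the last display. □

## D PROOF OF THEOREM 4

The upper bound follows from (2), which requires only $Q\ge Cs\log d$ and gives $\|\mathbf B-\mathbf\Theta\|_F^2\le Csd\log d/Q$.

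For the lower bound, fix disjoint sets $I_0,J_0$ of $\lfloor d/2\rfloor$ variables each. Draw a uniformly random sequence of $p=\lfloor d/4\rfloor$ disjoint pairs from $I_0\times J_0$. Place the $2\times2$ block of Section C.4 on each pair, and the identity elsewhere. The resulting matrix lies in $\mathcal M$.

Report the pairs of $I_0\times J_0$ with $|\hat\Theta_f|\ge\rho/2$ if there are at most $d$ of them, and report nothing otherwise. When the squared error is at most $d\rho^2/200$, at most $d/50\le p/10$ entries have error $\rho/2$ or more. The report then contains at least $0.9p$ planted pairs. By exchangeability, it contains the last pair with probability at least $0.81$.

Fix the first $p-1$ pairs so that this conditional probability is still at least $0.81$. Let $\mathbb P_0$ be the model with only those pairs. Let $I\subseteq I_0$ and $J\subseteq J_0$ be the unused variables. The last pair is uniform on $F=I\times J$, and $|F|\ge d^2/16$.

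Intersect the report with $F$, and apply Proposition 6 with $u=d$ and $k=d-1$. Since $\Lambda\le\min\{d,Q\}$, the coefficient there is at least $6d/\Lambda-d/\Lambda-4\ge d/\Lambda$. The separation argument of Section C.4 completes the proof. □

## E PROOF OF PROPOSITION 5

Consider a plan with quota $Q=qn$. Give agent $v$ mass $q_v/n\le1$, and put $a=a(q)$. Then $\gamma_e\ge\nu\min\{w_e/n,a\}$. Charging each non-root agent's mass to its parent link gives $\Psi(Q)\ge\nu(q-1)\ge\nu q/2$. A shortest-path tree gives $\Psi(N)\le\nu m\operatorname{diam}(\mathcal G)$.

**Lower bound on the grid.** Put $r=ca^{1/D}$ for a small constant $c=c(D)$. If $r<1$, the preceding bound suffices. Otherwise, call the root together with the links having $w_e/n\ge a$ the *trunk*. It is a subtree, with $t$ links, say. The cost of the plan is at least

$$\nu\Big(at+\sum_v\frac{q_v}n\operatorname{dist}(v,\text{trunk})\Big).$$

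If $t\ge qr/a$, this is at least $\nu qr$. If not, an Euler tour covers the trunk by $O(t/r+1)$ balls of radius $r$. The number of agents within distance $r$ of the trunk is then at most

$$C_D(t/r+1)r^D\le2C_Dc^Dq\le q/2.$$

Mass at least $q/2$ lies farther away, so the cost is at least $\nu qr/2$.

**Upper bound on the grid.** Put $a=a(m)$ and $p=\lfloor a^{1/D}\rfloor$. Tile the grid by boxes with sides between $p$ and $2p$. Routing every agent's samples to a corner of its box costs at most $2Dp\nu m$. If there is more than one box, then $a<m$ and $k=\nu a$. There are at most $2^Dm/a$ boxes, and their corners can be joined with at most $2p$ links per box. Each such link costs at most $k$, which adds at most $2^{D+1}p\nu m$. The flow converts to a plan as in Lemma 1. □
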